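\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Ap}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\hR}{\hat{\boldsymbol{R}}}
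\newcommand{\hl}{\hat{\lambda}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toP}{\overset{\Pb}{\longrightarrow}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Beyond the Leading Eigenvalues of the Sample Correlation Matrix of High-dimensional Gaussian Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Wang proved a central limit theorem (CLT) for a fixed number of leading eigenvalues of the sample correlation matrix of an $n$-dimensional random walk of length $T$, where $n/T\to c\in(0,\infty)$. We study how far down the spectrum this theorem extends, for Gaussian random walks with independent coordinates. Their formula holds for the $k$-th eigenvalue when $k\log k=o(\sqrt n)$. It has the wrong variance when $\sqrt n\ll k\ll n$, and for all but one value of $c$ its centering fails at $k\asymp n^{3/4}$. Asymptotic normality itself extends through the bulk: for $\sqrt n\ll k\le(1-\epsilon)\min\{n,T\}$, the eigenvalues have Gaussian fluctuations of relative order $n^{-1/2}$ around the quantiles of an explicit law. Normality fails at the bottom when $c<1$. There the smallest eigenvalue is asymptotic to $\pi^2(1-c^2)/(8n\log n)$, its reciprocal has a Gumbel limit, and its eigenvector concentrates on one series. For $\sqrt n\ll k=O(n^{3/4})$ we also allow any innovation covariance matrix with bounded condition number.
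\end{abstract}

\section{Introduction}

A panel of time series is usually standardized before its principal components are computed, so the object under study is the sample correlation matrix. For random walks its spectrum is very uneven, even when the series are independent: a few spurious factors absorb a fixed share of the variance \cite{OW1}. For the sample covariance matrix, \cite{ZPG} proved a CLT for the leading eigenvalues. Liu and Wang \cite{LW1} obtained the CLT for the sample correlation matrix and built unit root tests on it. In \cite{LW2} they treated general characteristic roots and showed that the unscaled empirical spectral distribution collapses to a point mass at zero. All these fluctuation results concern a fixed number of leading eigenvalues.

Less is known further down the spectrum. For polynomially decaying spectra, the relative perturbation bounds of \cite{JW} reach indices of order $\sqrt n$, up to logarithmic factors. The limiting spectral distribution of the rescaled sample \emph{covariance} matrix was found in \cite{OW2}. That law does not carry over to correlations, because the sample variance of a random walk remains random in the limit.

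Let $\hl_1\ge\cdots\ge\hl_n$ be the sample correlation eigenvalues of $n$ independent Gaussian random walks of length $T$, with $n/T\to c\in(0,\infty)$. We prove the following.
\begin{enumerate}
\item The numbers $n\hl_k$ have an explicit nondegenerate limiting distribution. For $\sqrt n\ll k\le(1-\epsilon)\min\{n,T\}$, each $\hl_k$ is asymptotically a linear statistic of the $n$ sample variances. This gives a joint CLT across the bulk.
\item The formula of \cite{LW1} holds for $k\log k=o(\sqrt n)$ and fails for $\sqrt n\ll k\ll n$. Its centering survives longer than its variance, and we compute the bias that appears at $k\asymp n^{3/4}$.
\item If $c<1$, the smallest eigenvalues are determined one by one by the largest sample variances. They have Poisson statistics and localized eigenvectors, so they obey no CLT.
\end{enumerate}
Three difficulties arise.
\begin{enumerate}
\item \textit{No spectral gap.} The proof in \cite{LW1} shows that each leading eigenvector is close to one Fourier mode. For $k\gg\sqrt n$ the noise exceeds the spacing of the eigenvalues, so we count eigenvalues instead of following eigenvectors.
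\item \textit{Self-normalization.} The sample variances are functions of the same data as the covariances. To the required accuracy they depend on only $n^{2/5}$ Fourier modes, and we condition on these.
\item \textit{Scales.} The eigenvalues in question range from order $n^{-1}$ to nearly order one. We treat them together by a counting formula whose error does not depend on any dimension or matrix norm.
\end{enumerate}
A random diagonal factor is known to produce root-$n$ fluctuations, and extreme eigenvalues that follow its order statistics, in models where it is independent of the noise. See \cite{LS1,LS2} for deformed Wigner matrices and \cite{KLP} for sample covariance matrices. In our case the standardization creates such a factor from the data.

Section \ref{s2} states the bulk CLT and compares it with \cite{LW1}. Section \ref{s3} treats the smallest eigenvalues, and Section \ref{s4} allows cross-sectional dependence. The proofs are in the Supplementary Materials.

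We use the following notation.
\begin{enumerate}
\item $C$ is a positive constant that may change from line to line, and $a_n\asymp b_n$ means $C^{-1}\le a_n/b_n\le C$. An event holds \emph{with high probability} if its probability tends to one.
\item $X^\circ=X-\E X$. The open upper half-plane is $\Cp$, and $\log$ and $\arg$ are principal branches.
\item $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $n_-(\bA)$ is the number of negative eigenvalues of $\bA$.
\end{enumerate}

\section{CLT for intermediate and bulk eigenvalues of the sample correlation matrix}\label{s2}

We observe $X_1,\dots,X_T\in\mathbb R^n$, where
\begin{equation}\label{model}
X_t=X_{t-1}+\bGa\varepsilon_t,\qquad\varepsilon_t\overset{i.i.d.}{\sim}\N(\boldsymbol 0,\bI_n).
\end{equation}
\begin{Ap}\label{A1}
As $n\to\infty$, $c_n:=n/T\to c\in(0,\infty)$.
\end{Ap}
\begin{Ap}\label{A2}
The matrix $\bGa$ is diagonal and invertible.
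\end{Ap}
Let $\hR$ be the $n\times n$ sample correlation matrix of the demeaned data, with eigenvalues $\hl_1\ge\dots\ge\hl_n$. The normalized sample variances are
\[
D_i=\frac{1}{T^2(\bGa\bGa')_{ii}}\sum_{t=1}^T(X_{i,t}-\bar X_i)^2 .
\]
For i.i.d.\ standard normal variables $\mathfrak z_l$, define
\[
Q=\sum_{l\ge1}\frac{\mathfrak z_l^2}{\pi^2l^2},\qquad
\M_k=\frac{\mathfrak z_k^2}{\pi^2k^2Q},\qquad
\omega_j=\E Q^{-j},\qquad \kappa_j=\frac{\omega_j}{\omega_1^j}.
\]
The variable $Q$ has the Cram\'er--von Mises distribution, which is the limit law of $D_i$. For this model, Theorem 2.1 of \cite{LW1} states that for fixed $k$,
\begin{equation}\label{LW}
Z_{n,k}:=\frac{\sqrt n}{\sqrt{\Var\M_k}}\Big(\frac{\hl_k}{n}-\E\M_k\Big)\tod\N(0,1).
\end{equation}

\subsection{Limit of the rescaled spectral distribution}

Put
\[
h(\zeta)=\E\frac{\zeta}{Q-\zeta},\qquad
x_-(c)=\sup_{\zeta<0}\frac{c^2h(\zeta)^2-1}{4\zeta h(\zeta)},\qquad
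\alpha_+=\min\{1,1/c\}.
\]
Since $h$ maps $(-\infty,0)$ onto $(-1,0)$, we have $x_-(c)=0$ exactly when $c\le1$.

\begin{pro}\label{P1}
For every $x>x_-(c)$, the equation
\begin{equation}\label{eq}
4x\,\zeta h(\zeta)=c^2h(\zeta)^2-1
\end{equation}
has exactly one solution $\zeta=\zeta_c(x)\in\Cp$. With $h=h(\zeta)$, the function
\begin{equation}\label{F}
F_c(x)=\frac1\pi\Big\{\E\arg(Q-\bar\zeta)+\frac1c\arg\frac{1+ch}{1-ch}-\Im h\Big\}
\end{equation}
is a decreasing bijection from $(x_-(c),\infty)$ onto $(0,\alpha_+)$, and $F_c'(x)=-\Im h/(\pi x)$. Under Assumptions \ref{A1} and \ref{A2}, $n^{-1}\#\{k:n\hl_k>x\}\toP F_c(x)$ for every $x>x_-(c)$.
\end{pro}

\subsection{CLT for eigenvalues of growing index}

For $0<\alpha<\alpha_+$ let $\zeta_\alpha=\zeta_c(F_c^{-1}(\alpha))$, and define
\[
\psi_\alpha(q)=\frac{\arg(q-\bar\zeta_\alpha)}{\Im h(\zeta_\alpha)},\qquad\psi_0(q)=\frac1{\omega_1q}.
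\]

\begin{thm}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, let $k=k_n$ satisfy $k/\sqrt n\to\infty$ and $k/n\to\alpha\in[0,\alpha_+)$. Put $x_k=F_{c_n}^{-1}(k/n)$. Then
\begin{equation}\label{lin}
\sqrt n\Big(\frac{n\hl_k}{x_k}-1\Big)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\psi_\alpha(D_i)-\E\psi_\alpha(Q)\big\}+o_\Pb(1).
\end{equation}
For finitely many such sequences, the left sides converge jointly to a centered Gaussian vector with covariances $\Cov(\psi_\alpha(Q),\psi_{\alpha'}(Q))$ and positive variances.
\end{thm}

To compare this with \eqref{LW}, let
\begin{equation}\label{b}
b(c)=\frac{\pi^2}{48}\big(4c^2+3\kappa_2^2-4\kappa_3\big).
\end{equation}
The Cauchy--Schwarz inequality gives $\kappa_3\ge\kappa_2^2$, so $b$ has exactly one positive zero $c_*$.

\begin{thm}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}
\item If $k\log(2k)=o(\sqrt n)$, then $Z_{n,k}\tod\N(0,1)$.
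\item If $k/\sqrt n\to\infty$ and $k=o(n)$, there are deterministic $b_n\to b(c)$ such that
\[
Z_{n,k}-\frac{b_n}{\sqrt{3\kappa_2-1}}\,\frac{k^2}{n^{3/2}}\tod\N\Big(0,\frac{\kappa_2-1}{3\kappa_2-1}\Big).
\]
In this range, for $c\ne c_*$, the bias vanishes if and only if $k=o(n^{3/4})$.
\end{enumerate}
\end{thm}

\begin{remark}
\begin{itemize}
\item[a.] Part 1 adapts the perturbation argument of \cite{JW}. It is included to show that the exponent $1/2$ is sharp. We do not treat the window $\sqrt n/\log n\lesssim k\lesssim\sqrt n$.
\item[b.] By \eqref{lin}, any two eigenvalues with $\sqrt n\ll k\ll n$ are perfectly correlated in the limit. Both follow the mean of the reciprocal sample variances.
\item[c.] The Laplace transform $\E e^{-sQ}=(\sqrt{2s}/\sinh\sqrt{2s})^{1/2}$ gives $\kappa_2\approx1.61$, $\kappa_3\approx3.70$ and $c_*\approx1.33$. The variance in part 2 is about $0.16$. The proofs do not use these values.
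\end{itemize}
\end{remark}

\subsubsection*{Outline of the proof of Theorem \ref{T1}}
Given the low Fourier modes, the number of eigenvalues above a level is the number of negative eigenvalues of a block matrix with Gaussian off-diagonal blocks. Lemma \ref{Linertia} expresses this number through a potential evaluated near its critical point. The random displacement of the critical point has only a second-order effect, so the leading fluctuation is linear in the empirical law of the sample variances. Inverting the count gives \eqref{lin}.

\section{Asymptotic properties of the smallest eigenvalues}\label{s3}

Let $D_{(1)}\ge D_{(2)}\ge\cdots$ be the ordered values of $D_1,\dots,D_n$, and let $i_j$ be the index of $D_{(j)}$.

\begin{thm}\label{T3}
Under Assumptions \ref{A1} and \ref{A2} with $c<1$, define
\[
\vartheta_j=\frac{1-c_n^2}{4n\hl_{n+1-j}}-\frac{1+c^2}{6(1-c^2)},\qquad
d_n=\log n-\frac12\log\Big(\frac\pi2\log n\Big).
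\]
\begin{enumerate}
\item For every $\epsilon\in(0,1)$, $\max_{j\le n^{1-\epsilon}}|\vartheta_j-D_{(j)}|\toP0$.
\item For fixed $r$, the vector $(\pi^2\vartheta_j/2-d_n)_{j\le r}$ converges in distribution to the $r$ largest points of a Poisson process with intensity $e^{-y}dy$. In particular, $\Pb(\pi^2\vartheta_1/2-d_n\le y)\to\exp(-e^{-y})$.
\item For fixed $j$, the $i_j$-th coordinate of a unit eigenvector for $\hl_{n+1-j}$ tends to one in absolute value, in probability.
\end{enumerate}
\end{thm}

\begin{remark}
It follows that $n\hl_n\log n\toP\pi^2(1-c^2)/8$, with relative fluctuations of order $1/\log n$. By the delta method and the convergence of types theorem, no centering and scaling makes $\hl_n$ asymptotically standard normal. We make no claim about the smallest nonzero eigenvalue when $c\ge1$.
\end{remark}

\section{Random walks with cross-sectional dependence}\label{s4}

We now replace Assumption \ref{A2} by the spectral condition used in \cite{LW1}. No $m$-dependence is imposed.

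\begin{Ap}\label{A3}
The eigenvalues of $\bGa\bGa'$ lie in a fixed compact subset of $(0,\infty)$.
\end{Ap}

Let $\bXi$ be the correlation matrix of $\bGa\varepsilon_t$, and let $z_l=(z_{1,l},\dots,z_{n,l})'$ be i.i.d.\ $\N(\boldsymbol0,\bXi)$. Put $Q_i^*=\sum_{l\ge1}(\pi l)^{-2}z_{i,l}^2$ and $\bQ^*=\diag(Q_i^*)$, and define
\[
s_n^2=\frac{\Var\big(\sum_i1/Q_i^*\big)}{n\omega_1^2},\qquad
\kappa_{j,n}=\frac{\E\tr\big(\bXi(\bQ^*)^{-1}\big)^j}{n\omega_1^j}.
\]
Let $\tilde b_n$ be given by \eqref{b} with $c_n,\kappa_{2,n},\kappa_{3,n}$ in place of $c,\kappa_2,\kappa_3$.

\begin{thm}\label{T4}
Under Assumptions \ref{A1} and \ref{A3}, we have $s_n\asymp1$. If $k/\sqrt n\to\infty$ and $k=O(n^{3/4})$, then
\[
\frac1{s_n}\Big\{\sqrt n\Big(\frac{\hl_k}{n\E\M_k}-1\Big)-\tilde b_n\frac{k^2}{n^{3/2}}\Big\}\tod\N(0,1).
\]
\end{thm}

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
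\appendix

\section{Basic settings}\label{SA}

We take $\bXi=\bI_n$ everywhere except in \S\ref{SE}. The present section applies to both cases.

The demeaned partial sum operator has singular values $[2\sin(\pi l/2T)]^{-1}$, $1\le l<T$; see \cite[eq.~(4)]{LW1}. By the rotation invariance of the Gaussian law, we may therefore write
\[
n\hR=\bD^{-1/2}\bW\bD^{-1/2},\qquad
\bW=\frac1n\sum_{l=1}^{T-1}\frac{z_lz_l'}{a_l},\qquad
a_l=\frac{2-2\cos(\pi l/T)}{c_n^2},
\]
where $\bD=\diag(D_i)=\diag(\bW)/n$. Uniformly in $l<T$,
\begin{equation}\label{al}
n^2a_l\asymp l^2,\qquad (n^2a_l)^{-1}=(\pi l)^{-2}+O(T^{-2}).
\end{equation}

Let $L=\lceil n^{2/5}\rceil$, and split $\bW=\bW_0+\bW_1$ into the terms with $l\le L$ and those with $l>L$. Take an independent copy $(\tilde z_l)$ of $(z_l)$ and put
\[
Q_i=\sum_{l\le L}\frac{z_{i,l}^2}{\pi^2l^2}+\sum_{l>L}\frac{\tilde z_{i,l}^2}{\pi^2l^2},\qquad\bQ=\diag(Q_i).
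\]
Then $\bQ$ has the same law as $\bQ^*$, and $(\bQ,z_1,\dots,z_L)$ is independent of $\bW_1$.

The characteristic function of $Q$ is $\prod_l(1-2is/(\pi l)^2)^{-1/2}$. It is analytic in a strip around the real axis and decays there faster than any power. Hence $Q$ has a Schwartz density, and all its negative moments are finite. The density is positive on $(0,\infty)$, because $Q$ is the sum of $\mathfrak z_1^2/\pi^2$ and an independent nonnegative variable whose support contains zero. We also use $\E Q=1/6$ and the classical tail estimate \cite{Zol}
\begin{equation}\label{tail}
\Pb(\pi^2Q/2>t)\sim\prod_{l\ge2}(1-l^{-2})^{-1/2}\,\Pb(\mathfrak z_1^2/2>t)\sim\sqrt{\frac2{\pi t}}\,e^{-t},\qquad t\to\infty.
\end{equation}

\begin{lem}\label{Lrep}
Put $\delta=n^{-0.01}$. With high probability, $\delta\le Q_i\le\log n$ and $|D_i-Q_i|\le n^{-0.55}$ for all $i$. On this event, replacing $\bD$ by $\bQ$ multiplies each eigenvalue of $\hR$ by $1+O(n^{-0.54})$. The same statements hold for $\bQ^*$.
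\end{lem}
\begin{proof}
The bounds on $Q_i$ follow from the negative moments and \eqref{tail}. By \eqref{al}, $D_i-Q_i$ and $D_i-Q_i^*$ are Gaussian quadratic forms with mean $O(n^{-1})$ and variance $O(L^{-3})$. Their $L^r$ norms are thus $O(n^{-0.6})$ for each fixed $r$, and Markov's inequality with a union bound applies. The claim on the eigenvalues follows from the min-max principle for the quotient $w'\bW w/w'\bD w$.
\end{proof}

We write
\[
N(x)=n_-(x\bQ-\bW)
\]
for the number of eigenvalues of $\bQ^{-1/2}\bW\bQ^{-1/2}$ that exceed $x$.

\section{CLT for intermediate and bulk eigenvalues}

\subsection{The limiting equation}\label{SB1}

Each $u\in\Cp$ can be written uniquely as $u=(2-2\cos\phi)/c^2$ with $0<\Re\phi<\pi$ and $\Im\phi>0$. Define two self-maps of $\Cp$ by
\begin{equation}\label{fg}
f(v)=\E\frac1{xQ-v},\qquad
g(u)=\frac1{c\pi}\int_0^\pi\frac{dt}{(2-2\cos t)/c^2-u}=\frac{ic}{2\sin\phi}.
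\end{equation}
Then $g(u)^{-2}=c^2u^2-4u$. If $v=x\zeta$ and $u=f(v)$, then $uv=h(\zeta)$, and \eqref{eq} says that $v^2=g(u)^2$. For $\zeta\in\Cp$, equation \eqref{eq} is therefore equivalent to
\begin{equation}\label{sys}
u=f(v),\qquad v=g(u).
\end{equation}
At a solution, $ch=i\tan(\phi/2)$, that is,
\begin{equation}\label{phi}
e^{i\phi}=\frac{1+ch}{1-ch}.
\end{equation}
Systems such as \eqref{sys} are standard for separable covariance models \cite{CH}. We solve it by the Denjoy--Wolff theorem, following the idea of \cite{BB}.

\begin{lem}\label{Llaw}
The deterministic assertions of Proposition \ref{P1} hold. The function $x_-$ is continuous, and $\zeta_c(x)$ is smooth in $(c,x)$. Put $\beta=(\omega_1/4x)^{1/2}$. As $x\to\infty$, locally uniformly in $c$,
\begin{equation}\label{exp}
\omega_1\zeta\sim h\sim i\beta,\qquad
\pi F_c(x)=2\beta+\frac{4c^2+3\kappa_2^2-4\kappa_3}{12}\,\beta^3+O(\beta^4).
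\end{equation}
\end{lem}

\begin{proof}
By the properties of the density of $Q$, the functions $f$ and $h$ extend continuously to $\Cp\cup\mathbb R\cup\{\infty\}$. Moreover $h(0)=0$, $h(\infty)=-1$, and $\Im h>0$ on $\Cp\cup(0,\infty)$. The bound $|h(\zeta)/\zeta|\le\omega_1$ for $\zeta<0$ shows that $x_-$ is continuous.

For $x>0$, every real solution of \eqref{eq} is negative. Indeed, $\zeta=0$ is not a solution, and for $\zeta>0$ the right side of $4x\zeta=c^2h-1/h$ is not real. For $x>x_-$ there is consequently no real solution.

\emph{Existence and uniqueness.} Let $x>x_-$ and $\Theta=g\circ f$. Suppose that $\Theta$ has no fixed point in $\Cp$. By the Denjoy--Wolff theorem, either it has a real boundary fixed point, or $\Im\Theta(v)\ge\Im v$ for all $v$. The first case gives a real solution of \eqref{eq}. The second contradicts $|\Theta(iy)|\asymp\sqrt y$ as $y\to\infty$. So there is a fixed point in $\Cp$. The same growth shows that $\Theta$ is not an automorphism. By the Schwarz lemma, the fixed point is unique and
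\begin{equation}\label{stab}
|f'(v)g'(u)|<1.
\end{equation}
The implicit function theorem gives smoothness.

\emph{The derivative.} By \eqref{phi},
\[
\pi F_c(x)=-\Im\{\E\log(xQ-v)-i\phi/c+uv\}.
\]
By \eqref{fg} and \eqref{sys}, the expression in braces is stationary in $(u,v)$. Hence $\pi F_c'(x)=-\Im\E[Q/(xQ-v)]=-\Im h/x<0$.

\emph{The lower endpoint for $c\le1$.} As $x\downarrow0$, a finite limit point of $\zeta$ would satisfy $c^2h^2=1$, which is impossible. So $\zeta\to\infty$ and $h\to-1$. It follows that $\E\arg(Q-\bar\zeta)=\pi-\arg\zeta+o(1)$. From $4x\zeta=(1+ch)(1-ch)/(-h)$ we get
\[
\arg\frac{1+ch}{1-ch}=\arg\zeta+o(1).
\]
If $c<1$, the left side tends to zero. Thus $F_c(x)\to1$ both for $c<1$ and for $c=1$.

\emph{The lower endpoint for $c>1$.} The supremum defining $x_-$ is attained at some $\zeta_-<0$. For real $\zeta$ near $\zeta_-$, let $x(\zeta)>0$ solve \eqref{eq}. Then $v=x(\zeta)\zeta<0$ and $u=h/v>0$. Since $c^2u^2-4u=v^{-2}>0$, we have $u>4/c^2$, so $g(u)<0$ and $g(u)=v$. Differentiating this identity at $\zeta_-$, where $x'(\zeta_-)=0$, shows that for $x=x_-$ the map $\Theta$ has a boundary fixed point with derivative one. By Julia's lemma it then has no fixed point in $\Cp$. All limit points of $\zeta_c(x)$ as $x\downarrow x_-$ are therefore negative, and $ch<-1$ at each of them. Formula \eqref{F} gives $F_c(x)\to1/c$.

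\emph{Large $x$.} Since $h$ is bounded, \eqref{eq} forces $\zeta h\to0$, and hence $\zeta\to0$. Then $h\sim\omega_1\zeta$, and \eqref{eq} gives $h\sim i\beta$. In particular $|Q-\zeta|\ge Q/C$, so Taylor expansion gives
\[
\omega_1\zeta=h-\kappa_2h^2+(2\kappa_2^2-\kappa_3)h^3+O(\beta^4).
\]
Substituting this in \eqref{eq} and \eqref{F}, we obtain
\begin{align*}
2i\beta&=2h-\kappa_2h^2+\big(\tfrac74\kappa_2^2-\kappa_3+c^2\big)h^3+O(\beta^4),\\
\pi F_c(x)&=\Im\big\{2h-\tfrac12\kappa_2h^2+\big(\kappa_2^2-\tfrac23\kappa_3+\tfrac23c^2\big)h^3\big\}+O(\beta^4).
\end{align*}
The first line gives $h^2=-\beta^2+\kappa_2h^3+O(\beta^4)$ and $h^3=-i\beta^3+O(\beta^4)$. Subtracting its imaginary part from the second line proves \eqref{exp}.
\end{proof}

\subsection{A counting formula for Gaussian block matrices}

The next proof uses the method of random characteristics (see \cite{vSW}), followed by a desmoothing step in the manner of Pleijel's formula.

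\begin{lem}\label{Linertia}
Let $\bB$ and $\bA$ be deterministic real symmetric matrices of sizes $n$ and $p$. Let $\bY$ be an $n\times p$ matrix with i.i.d.\ $\N(0,1/n)$ entries. Put
\[
f_n(v)=\tfrac1n\tr(\bB-v)^{-1},\qquad g_n(u)=\tfrac1n\tr(\bA-u)^{-1},
\]
\[
\Psi(u,v)=\tr\log(\bB-v)+\tr\log(\bA-u)+nuv.
\]
Suppose that $u,v\in\Cp$ satisfy $\rho:=(n\,\Im u\,\Im v)^{1/2}\to\infty$ and, for a constant $C_0$,
\begin{equation}\label{hyp}
|f_n(v)-u|\le\frac{C_0\Im u}\rho,\qquad
|g_n(u)-v|\le\frac{C_0\Im v}\rho,\qquad
|f_n'(v)g_n'(u)|\le1-\frac1{C_0}.
\end{equation}
Then, uniformly over all such data with a given $C_0$,
\[
n_-\begin{pmatrix}\bB&\bY\\\bY'&\bA\end{pmatrix}=-\frac1\pi\Im\Psi(u,v)+O_\Pb(\rho^{1/2}).
\]
\end{lem}

\begin{proof}
\emph{Step 1: an exact solution.} Let $\theta=\rho^{-3/2}$, and write $w_\theta=w+i\theta\Im w$. We look for $\hat u=u+\xi_1\Im u$ and $\hat v=v+\xi_2\Im v$ such that
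\begin{equation}\label{exact}
\hat u=f_n(\hat v_\theta),\qquad\hat v=g_n(\hat u_\theta).
\end{equation}
The spectral theorem gives $|f_n'(v)|\le\Im f_n(v)/\Im v$. It also gives $|f_n''|\le16\,\Im f_n(v)/(\Im v)^2$ within distance $\Im v/2$ of $v$. The same bounds hold for $g_n$. For $|\xi|\le1/4$, system \eqref{exact} therefore reads
\[
(\bI_2-\boldsymbol J)\xi=O(\rho^{-1}+|\xi|^2),
\]
with a continuous right side. Here $\boldsymbol J$ has zero diagonal and bounded off-diagonal entries whose product is $f_n'(v)g_n'(u)$. So $(\bI_2-\boldsymbol J)^{-1}$ is bounded, and Brouwer's theorem gives a solution with $|\xi|\le C/\rho$.

We have $\partial_v\Psi=n(u-f_n(v))$ and $\partial_u\Psi=n(v-g_n(u))$. In the coordinates $\xi$, the gradient of $\Psi$ is thus $O(\rho)$ on any ball of radius $O(1/\rho)$ about zero. Hence
\begin{equation}\label{Psi}
\Psi(\hat u_\theta,\hat v_\theta)=\Psi(u,v)+O(1).
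\end{equation}
From now on we drop the hats, which changes $\rho$ by a factor $1+o(1)$. Multiply $(\bB,v)$ by $\lambda\sqrt n$, $(\bA,u)$ by $\sqrt n/\lambda$, and $\bY$ by $\sqrt n$. This is a congruence of the block matrix, and it removes the factors $n$ from \eqref{exact} and from $\Im\Psi$. Choose $\lambda>0$ so that $\Im u=\Im v=\rho$.

\emph{Step 2: the flow.} Let $\bY(s)$, $0\le s\le1$, have independent standard Brownian entries. Define
\[
\bH(s)=\begin{pmatrix}\bB-v_\theta+sv&\bY(s)\\\bY(s)'&\bA-u_\theta+su\end{pmatrix},\qquad G=\bH(s)^{-1}.
\]
The imaginary part of $\bH(s)$ is $-\rho\tau_s\bI$, where $\tau_s=1+\theta-s$. Let $U=\tr G_{11}$ and $V=\tr G_{22}$. By \eqref{exact}, $U(0)=u$ and $V(0)=v$. We have
\begin{equation}\label{ward}
\|G\|\le\frac1{\rho\tau_s},\qquad\|G_{11}\|_F^2+\|G_{12}\|_F^2=\frac{\Im U}{\rho\tau_s},
\end{equation}
and It\^o's formula gives
\begin{align*}
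dU={}&\big\{(V-v)\tr G_{11}^2+(U-u)\tr G_{12}G_{21}+2\tr G_{11}G_{12}G_{21}\big\}\,ds\\
&-2\tr(G_{11}\,d\bY\,G_{21}).
\end{align*}
Symmetric statements hold for $V$.

Put $\Delta_s=\max\{|U-u|,|V-v|\}$, and stop the flow when $\Delta_s$ reaches $\rho/\log\rho$. Before that time, by \eqref{ward}, the drifts of $U$ and $V$ are at most
\[
(1+1/\log\rho)\,\Delta_s/\tau_s+C\rho^{-1}\tau_s^{-2}
\]
in modulus. The quadratic variations of their martingale parts grow at rate at most $C\rho^{-2}\tau_s^{-3}$. Apply Doob's inequality on each of the $O(\log\rho)$ dyadic ranges of $\tau_s$. Up to the stopping time we get
\[
\Delta_s\le\frac{K}{\tau_s}+\Big(1+\frac1{\log\rho}\Big)\int_0^s\frac{\Delta_r}{\tau_r}\,dr,\qquad K=O_\Pb\Big(\frac{\log\rho}\rho\Big).
\]
Since $(2/\theta)^{1/\log\rho}\le C$, Gronwall's inequality yields
\begin{equation}\label{local}
\Delta_s\le\frac{CK\log\rho}{\tau_s}=O_\Pb(\rho^{1/2}\log^2\rho).
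\end{equation}
So with high probability the flow is never stopped.

\emph{Step 3: the determinant.} It\^o's formula also gives
\[
d\tr\log\bH=\big\{uv-(U-u)(V-v)-\tr G_{12}G_{21}\big\}\,ds+2\tr(G_{21}\,d\bY).
\]
By \eqref{local}, $\int_0^1\Delta_s^2\,ds=O_\Pb(\rho^{-2}\theta^{-1}\log^4\rho)=o_\Pb(1)$. By \eqref{ward}, the integral of the last drift term and the quadratic variation are both $O(\log\rho)$ up to the stopping time. Therefore
\begin{equation}\label{det}
\tr\log\bH(1)=\tr\log(\bB-v_\theta)+\tr\log(\bA-u_\theta)+uv+O_\Pb(\log\rho).
\end{equation}

\emph{Step 4: desmoothing.} The matrix $\bH(1)$ is the block matrix of the lemma minus $i\eta\bI$, where $\eta=\theta\rho$. For real $\mu$,
\[
-\Im\log(\mu-i\eta)=\pi1_{\mu<0}+\frac{\eta\mu}{\mu^2+\eta^2}+O\Big(\frac{\eta^2}{\mu^2+\eta^2}\Big).
\]
Summing over the eigenvalues and using $\Delta_1\le\rho$ gives
\[
\pi n_-=-\Im\tr\log\bH(1)-\eta\Re(u+v)+O(\theta\rho^2).
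\]
Finally, $\Im(uv)+\eta\Re(u+v)=\Im(u_\theta v_\theta)$. The lemma follows from \eqref{det} and \eqref{Psi}.
\end{proof}

\subsection{Fluctuations of the counting function}

\begin{lem}\label{Lcount}
Let $x=x_n$ be deterministic, with $x\to x_0\in(x_-(c),\infty]$ and $x=o(n)$. Put $\zeta=\zeta_{c_n}(x)$ and $\beta=(\omega_1/4x)^{1/2}$. Then
\[
N(x)=nF_{c_n}(x)+\frac1\pi\sum_{i=1}^n\big(\arg(Q_i-\bar\zeta)\big)^\circ+o_\Pb(\sqrt n\,\beta).
\]
\end{lem}

\begin{proof}
Take $\bB=x\bQ-\bW_0$, $\bA=\diag(a_l)_{L<l<T}$ and $\bY=n^{-1/2}[z_{L+1},\dots,z_{T-1}]$. Since $\bA$ is positive definite, taking the Schur complement shows that $N(x)$ is the count in Lemma \ref{Linertia}. We apply that lemma conditionally on $\bB$, at the deterministic solution $(u,v)$ of \eqref{sys} with parameter $c_n$. The orders of magnitude are
\begin{gather*}
|\zeta|\asymp\Im\zeta\asymp\Im h\asymp|\sin\phi|\asymp\beta,\qquad|v|\asymp\Im v\asymp\beta^{-1},\\
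|u|\asymp\Im\phi\asymp\beta^2,\qquad\Im u\asymp\beta^3,\qquad\rho\asymp\sqrt n\,\beta\to\infty.
\end{gather*}
For $x_0<\infty$ they hold by continuity. For $x_0=\infty$ they follow from \eqref{exp}, since $\Re u\sim\omega_1/x$ and $\Im u\sim\omega_2\Im\zeta/x$. In particular $|q-\zeta|\ge|q|/C$ for real $q$.

\emph{The matrix $\bB$.} With high probability, the smallest singular value of $[z_1,\dots,z_L]$ is at least $\sqrt n/C$. The $L$ nonzero eigenvalues of $\bQ^{-1/2}\bW_0\bQ^{-1/2}/x$ are then at least $1/(Ca_Lx\log n)$, which tends to infinity. Hence $\bB/x$ has exactly $L$ negative eigenvalues, and $\|(\bB/x)^{-1}\|\le\|\bQ^{-1}\|\le1/\delta$.

The spectra of $\bB/x$ and $\bQ$ thus avoid $(-\delta,\delta)$, and the two matrices differ by rank $L$. By interlacing, $|\tr\chi(\bB/x)-\tr\chi(\bQ)|$ is at most $L$ times the total variation of $\chi$ on $\{|q|\ge\delta\}$. This variation is $O(\delta^{-j})$ for $\chi(q)=(q-\zeta)^{-j}$. It is $O(\beta/\delta)$ for $\chi(q)=\arg(q-\bar\zeta)-\pi1_{q<0}$. Since $L/\delta^2=o(\sqrt n)$, we obtain
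\begin{equation}\label{logB}
-\Im\tr\log(\bB-v)=\sum_i\arg(Q_i-\bar\zeta)+\pi L+o_\Pb(\rho).
\end{equation}
Chebyshev's inequality for the averages of $(Q_i-\zeta)^{-j}$, $j=1,2$, also gives
\begin{equation}\label{fn}
f_n(v)=u+O_\Pb(\beta^2n^{-1/2}),\qquad f_n'(v)=f'(v)+o_\Pb(\beta^4),
\end{equation}
where $f'(v)=O(\beta^4)$.

\emph{The matrix $\bA$.} The identity $\prod_{l<T}(2\cos\phi-2\cos(\pi l/T))=\sin(T\phi)/\sin\phi$ gives
\begin{equation}\label{cheb}
\sum_{l=1}^{T-1}\log\big(c_n^2(a_l-u)\big)=-i(T-1)\phi+\log(1-e^{2iT\phi})-\log(1-e^{2i\phi}).
\end{equation}
The branches agree because both sides are real for imaginary $\phi$. Differentiating, we get
\[
\frac1n\sum_{l=1}^{T-1}\frac1{a_l-u}=\frac{c_n}{2\sin\phi}\Big(\frac{\cot\phi}T-\cot T\phi\Big).
\]
Here $T\Im\phi\asymp\rho^2$, so $-\cot T\phi=i+O(e^{-\rho^2/C})$.

For $l\le L$ we have $a_l=o(\beta^2)$. Thus $|a_l-u|\asymp\beta^2$ and $-\Im\log(a_l-u)=\pi+O(\beta)$. Removing these terms yields
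\begin{equation}\label{logA}
-\Im\tr\log(\bA-u)=T\Re\phi-\pi L+O(1+L\beta)
\end{equation}
and $g_n(u)=g(u)+O(\beta^{-1}\rho^{-1})$. The last estimate holds for the same reasons throughout the disc of radius $\Im u/2$ about $u$. By Cauchy's inequality, $g_n'(u)=g'(u)+o(\beta^{-4})$.

These estimates and \eqref{fn} give the first two conditions in \eqref{hyp}, with probability arbitrarily close to one if $C_0$ is large. They also give $f_n'g_n'=f'g'+o_\Pb(1)$. If $x_0<\infty$, the third condition follows from \eqref{stab}. If $x_0=\infty$, it follows from $g'(u)=O(\beta^{-3})$, which makes $f'g'\to0$. Insert \eqref{logB} and \eqref{logA} in Lemma \ref{Linertia}. The terms $\pi L$ cancel, and $uv=h$ together with \eqref{phi} gives the result.
\end{proof}

\subsection{Proofs of Proposition \ref{P1} and Theorem \ref{T1}}

Lemmas \ref{Lrep} and \ref{Lcount}, with fixed $x$, prove the remaining assertion of Proposition \ref{P1}.

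For the theorem, Lemma \ref{Llaw} shows that $x_k\to F_c^{-1}(\alpha)$ if $\alpha>0$, and that $x_k\asymp n^2/k^2=o(n)$ if $\alpha=0$. Fix $y\in\mathbb R$ and take $x=x_k(1+y/\sqrt n)$. The formula for $F_{c_n}'$ gives
\[
nF_{c_n}(x)=k-\frac{\sqrt n\,\Im h}{\pi}\,(y+o(1)).
\]
The variable $\arg(Q-\bar\zeta)/\Im h$ converges to $\psi_\alpha(Q)$ and is bounded by $C(1+1/Q)$, so it converges in $L^2$. Put $S_n=n^{-1/2}\sum_i\psi_\alpha(Q_i)^\circ$. Lemma \ref{Lcount} now gives
\[
N(x)-k=\frac{\sqrt n\,\Im h}\pi\,\big(S_n-y+o_\Pb(1)\big).
\]
The $k$-th eigenvalue of $\bQ^{-1/2}\bW\bQ^{-1/2}$ exceeds $x$ exactly when $N(x)\ge k$. Since $S_n$ is tight, we may apply this on a fine finite grid of values of $y$. Together with Lemma \ref{Lrep}, this shows that the left side of \eqref{lin} is $S_n+o_\Pb(1)$.

Lemma \ref{Lrep} also gives $\max_i|\psi_\alpha(D_i)-\psi_\alpha(Q_i)|=o_\Pb(n^{-1/2})$, which proves \eqref{lin}. The joint limit follows from the multivariate CLT for the i.i.d.\ variables $Q_i$. The variances are positive because each $\psi_\alpha$ is strictly decreasing. \qed

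\section{Proof of Theorem \ref{T2}}

Let $\varphi(s)=\E e^{-sQ}$, which decays faster than any power. Writing $1/Q=\int_0^\infty e^{-sQ}ds$ gives
\begin{equation}\label{EM}
\E\M_l=\int_0^\infty\frac{\varphi(s)\,ds}{\pi^2l^2+2s}=\frac{\omega_1}{\pi^2l^2}\big(1+O(l^{-2})\big).
\end{equation}
As $l\to\infty$, the pair $(\mathfrak z_l,Q)$ becomes independent, and all moments of $\mathfrak z_l^2/Q$ stay bounded. So $\Var\M_l/(\E\M_l)^2\to3\kappa_2-1$.

\emph{Part 2.} Inverting \eqref{exp} gives
\[
x_k=\frac{\omega_1n^2}{\pi^2k^2}\Big(1+b(c_n)\frac{k^2}{n^2}+O\Big(\frac{k^3}{n^3}\Big)\Big).
\]
Since $k^{-2}=o(k^2/n^2)$, we have $x_k=n^2\E\M_k\,(1+b_nk^2/n^2)$ with $b_n\to b(c)$. Now apply Theorem \ref{T1} with $\alpha=0$, where $\Var\psi_0(Q)=\kappa_2-1$.

\emph{Part 1.} By Lemma \ref{Lrep} we may replace $\bD$ by $\bQ^*$. Put $e_l=\E[\mathfrak z_l^2/Q]\asymp1$ and
\[
\gamma_l=\frac{e_l}{n^2a_l},\qquad
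\mathcal E_{lm}=\frac1{n\sqrt{e_le_m}}\sum_i\Big(\frac{z_{i,l}z_{i,m}}{Q_i^*}\Big)^\circ .
\]
The uncentered summands have mean zero for $l\ne m$, and $\E\mathcal E_{lm}^2\le C/n$ for all $l,m$. By \eqref{al}, $\gamma_l=\E\M_l+O(T^{-2})$. For $l\ne k$, the integral in \eqref{EM} gives $\E\M_k-\E\M_l\asymp k^{-2}-l^{-2}$, and $|k^{-2}-l^{-2}|\ge k^{-3}/C\gg T^{-2}$. Hence $\gamma_k/\gamma_l-1\asymp(l^2-k^2)/k^2$.

Fix $y$ and put $\Lambda_l=(1+y/\sqrt n)\gamma_k/\gamma_l-1$. The number of eigenvalues above $n\gamma_k(1+y/\sqrt n)$ is $n_-(\diag(\Lambda_l)-\mathcal E)$. Since $k=o(\sqrt n)$, we still have $\Lambda_l\asymp(l^2-k^2)/k^2$ for $l\ne k$. Consequently
\[
r:=\sum_{l\ne k}|\Lambda_l|^{-1}\le Ck\log(2k)=o(\sqrt n).
\]
On the indices $l\neq k$, the matrix $|\Lambda|^{-1/2}\mathcal E|\Lambda|^{-1/2}$ has Frobenius norm $O_\Pb(r/\sqrt n)=o_\Pb(1)$. With high probability this block of $\diag(\Lambda_l)-\mathcal E$ therefore has $k-1$ negative eigenvalues. Its Schur complement is $y/\sqrt n-\mathcal E_{kk}+O_\Pb(r/n)$. It follows that
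\[
\sqrt n\Big(\frac{\hl_k}{n\gamma_k}-1\Big)=\sqrt n\,\mathcal E_{kk}+o_\Pb(1).
\]
The variable $\sqrt n\,\mathcal E_{kk}$ has variance $\Var\M_k/(\E\M_k)^2\asymp1$, and Lyapunov's CLT applies to it. Finally $\gamma_k/\E\M_k=1+o(1/n)$. \qed

\section{Proof of Theorem \ref{T3}}

Let $\bK=\bW^{-1}$, $\bK_1=\bW_1^{-1}$, $y_l=z_l/\sqrt n$, $\ell=\log n$ and $m=4/(1-c_n^2)$. By Lemma \ref{Lrep}, we need to study the largest eigenvalues of $\bQ^{1/2}\bK\bQ^{1/2}$. All estimates in this section hold with high probability.

\emph{Step 1: two moments.} Let $\bK_{(l)}$ be the inverse of $\bW_1-y_ly_l'/a_l$. Since $c<1$ and $a_l\le C$, the standard lower bound for the smallest singular value of a rectangular Gaussian matrix gives
\[
\|\bK\|\le\|\bK_1\|\le\max_{l>L}\|\bK_{(l)}\|\le C.
\]
Put $t_j=n^{-1}\tr\bK_1^j$ and $t_{j,l}=y_l'\bK_{(l)}^jy_l$ for $j=1,2$. Concentration of Gaussian quadratic forms gives $\max_l|t_{j,l}-t_j|\le n^{-1/3}$. By the Sherman--Morrison formula, the identities $\tr\bK_1\bW_1=n$ and $\tr\bK_1^2\bW_1=nt_1$ read
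\[
\frac1n\sum_{L<l<T}\frac{t_{1,l}}{a_l+t_{1,l}}=1,\qquad
\frac1n\sum_{L<l<T}\frac{a_lt_{2,l}}{(a_l+t_{1,l})^2}=t_1.
\]
Let $\chi(t)=tg(-t)=(c_n^2+4/t)^{-1/2}$, so that $\chi(m)=1$ and $\chi'(m)=2/m^2$. The first average is at most $\chi(\max_lt_{1,l})$, so $t_1$ is bounded away from zero. Comparing the sums with integrals now gives $\chi(t_1)=1+O(n^{-1/3})$ and $t_2\chi'(t_1)=t_1+o(1)$. Hence
\begin{equation}\label{mom}
t_1=m+O(n^{-1/3}),\qquad t_2=m^3/2+o(1).
\end{equation}

\emph{Step 2: the series with large variance.} Let $J=\{i:Q_i>\ell^{1/4}\}$. By \eqref{tail}, $|J|\le n\ell^{-20}$. Let $E_J$ be the $n\times|J|$ coordinate matrix, and let $\bar\bQ$ be $\bQ$ with the entries in $J$ set to zero. Put $\bY_0=[y_1,\dots,y_L]$. The span $\mathcal V$ of the columns of $E_J$ and $\bY_0$ has dimension at most $2n\ell^{-20}$.

The matrix $\bK_1$ is orthogonally invariant and independent of $(\bQ,\bY_0)$. We may therefore write $\tilde\bK:=\bK_1-t_1\bI=O\tilde\bK_0O'$ with $O$ Haar distributed on $SO(n)$, and condition on everything except $O$. For a unit vector $w$, the variable $w'\tilde\bK w$ has mean zero and variance $O(1/n)$. The part of $\tilde\bK w$ orthogonal to $w$ is rotation invariant in $w^\perp$. If $w$ is supported on $J$, then $\bar\bQ w=0$, so $w'\tilde\bK\bar\bQ\tilde\bK w$ has mean
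\[
\frac{\tr\bar\bQ}{n-1}\big(t_2-t_1^2+O(1/n)\big)=\sigma+o(1),\qquad\sigma:=\frac16\Big(\frac{m^3}2-m^2\Big).
\]
Both quadratic forms are $C\ell$-Lipschitz functions of $O$. By concentration on $SO(n)$, each deviates from its mean by $\ell^{-6}$ with probability at most $2\exp(-n\ell^{-14}/C)$. A union bound over $1/4$-nets, of size at most $9^{\dim\mathcal V}$, gives
\begin{equation}\label{iso}
\|P_{\mathcal V}\tilde\bK P_{\mathcal V}\|\le\ell^{-5},\qquad
\|E_J'\tilde\bK\bar\bQ\tilde\bK E_J-\sigma\bI\|=o(1),
\end{equation}
where $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.

We next restore the low modes. For a fixed set $J$ of the allowed size, $\Pb(\|\bY_0'E_J\|>\ell^{-5})\le\exp(-n\ell^{-10}/C)$. There are at most $\exp(Cn\ell^{-19})$ such sets, so the bound $\|\bY_0'E_J\|\le\ell^{-5}$ holds for our random $J$ as well. Also $\|\bY_0'\bY_0-\bI\|=o(1)$. By \eqref{iso}, we get $\bY_0'\bK_1\bY_0\ge(m/2)\bI$ and $\|\bY_0'\bK_1E_J\|\le C\ell^{-5}$. The Woodbury identity
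\[
\bK_1-\bK=\bK_1\bY_0\big(\diag(a_l)_{l\le L}+\bY_0'\bK_1\bY_0\big)^{-1}\bY_0'\bK_1
\]
then gives $\|(\bK_1-\bK)E_J\|\le C\ell^{-5}$. With \eqref{mom} and \eqref{iso}, we conclude that in spectral norm
\begin{equation}\label{blocks}
\bK_{JJ}=m\bI+O(\ell^{-5}),\qquad\bK_{JJ^c}\bQ_{J^c}\bK_{J^cJ}=\sigma\bI+o(1).
\end{equation}

\emph{Step 3: the eigenvalues.} The number of eigenvalues of $\bQ^{1/2}\bK\bQ^{1/2}$ above $y$ is $n_-(y\bQ^{-1}-\bK)$. Let $y$ range over $[\ell/C_1,C_1\ell]$, for any fixed $C_1$. The $J^c$ block of $y\bQ^{-1}-\bK$ is positive definite, with inverse $\bQ_{J^c}/y+O(\ell^{-3/2})$. By \eqref{blocks}, its Schur complement is
\begin{equation}\label{schur}
y\bQ_J^{-1}-(m+\sigma/y)\bI+o(1/\ell),
\end{equation}
uniformly in $y$. The count therefore lies between the two numbers
\[
\#\{i:Q_i>y/m-\sigma/m^2\pm o(1)\}.
\]
By \eqref{tail}, the order statistics satisfy $Q_{(j)}\asymp\ell$ uniformly for $j\le n^{1-\epsilon}$. For these $j$, the $j$-th largest eigenvalue is thus $m(Q_{(j)}+\sigma/m^2+o(1))$. Since
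\[
\frac{\sigma}{m^2}=\frac{1+c_n^2}{6(1-c_n^2)},
\]
Lemma \ref{Lrep} gives part 1. By \eqref{tail}, $n\Pb(\pi^2Q/2>d_n+t)\to e^{-t}$ for every $t$. The Poisson limit for the extremes of i.i.d.\ variables then gives part 2.

\emph{Step 4: the eigenvectors.} Fix $j$, and let $w$ be a unit eigenvector of $\bQ^{1/2}\bK\bQ^{1/2}$ for its $j$-th largest eigenvalue $y$. The eigenvalue equation gives $\|w_{J^c}\|\le C\ell^{1/8}\ell^{1/2}/y\to0$. The vector $\bQ_J^{1/2}w_J$ lies in the kernel of \eqref{schur}, so
\[
\big\|\big(y\bI-(m+\sigma/y)\bQ_J\big)w_J\big\|=o(1).
\]
By Step 3, this means $\|(Q_{(j)}\bI-\bQ_J)w_J\|=o(1)$. The Poisson limit shows that the gaps next to $Q_{(j)}$ have tight reciprocals. Hence $w$ concentrates on the index of $Q_{(j)}$, which equals $i_j$ with high probability. Finally, $\|\bD^{1/2}\bK\bD^{1/2}-\bQ^{1/2}\bK\bQ^{1/2}\|=o(1)$, so the Davis--Kahan theorem transfers this conclusion to $\hR$. \qed

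\section{Proof of Theorem \ref{T4}}\label{SE}

Assumption \ref{A3} bounds $\|\bXi\|$ and $\|\bXi^{-1}\|$. Let $\bOm=\bXi^{1/2}\bQ^{-1}\bXi^{1/2}$, and let $\mu_n$ be the expected spectral distribution of $\bOm^{-1}$. Then
\[
\int q^{-j}\,d\mu_n=\omega_1^j\kappa_{j,n}\le\|\bXi\|^j\omega_j,\qquad\kappa_{1,n}=1.
\]
In the definitions of $h$, $f$ and $F_{c_n}$, replace the law of $Q$ by $\mu_n$. Fix $y$ and take
\[
x=\frac{\omega_1n^2}{\pi^2k^2}\Big(1+\tilde b_n\frac{k^2}{n^2}+\frac y{\sqrt n}\Big),
\]
so that $x\to\infty$ and $x=o(n)$.

On the disc $|\omega_1\zeta-i\beta|\le\beta/2$, equation \eqref{eq} reads $1+(\omega_1\zeta/\beta)^2=O(\beta)$. By Rouch\'e's theorem it has a solution with $\omega_1\zeta\sim i\beta$. The rest of the derivation of \eqref{exp} uses only bounds on negative moments, so it holds uniformly in $n$. Since $\beta^3=o(n^{-1/2})$, it gives
\begin{equation}\label{depF}
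nF_{c_n}(x)=k-\frac{k}{2\sqrt n}\,(y+o(1)).
\end{equation}

For a smooth function $\chi$ with $|\chi'(w)|\le\epsilon(1+w)$ on $(0,\infty)$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poin}
\Var\tr\chi(\bOm)\le C\sum_i\E\Big[Q_i^{-3}\,\big|(\bXi^{1/2}\chi'(\bOm)\bXi^{1/2})_{ii}\big|^2\Big]\le Cn\epsilon^2.
\end{equation}
The last step holds because $(\bXi^{1/2}\bOm\bXi^{1/2})_{ii}=\sum_j\Xi_{ij}^2/Q_j$ has bounded moments.

Now repeat the proof of Lemma \ref{Lcount} with
\[
\bB=\bXi^{-1/2}(x\bQ-\bW_0)\bXi^{-1/2},\qquad\bY=n^{-1/2}\bXi^{-1/2}[z_{L+1},\dots,z_{T-1}].
\]
With high probability, $\bB/x$ is a rank $L$ perturbation of $\bOm^{-1}$ with $L$ negative eigenvalues, and both spectra avoid $(-\delta/C,\delta/C)$. Independence of the $Q_i$ was used only in \eqref{fn}. The first estimate there follows from \eqref{poin} with $\chi(w)=w/(1-\zeta w)$. In place of the second, the bound $f_n'(v)=O_\Pb(\beta^4)$ suffices, because $g_n'(u)=o(\beta^{-4})$. We obtain
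\[
N(x)=nF_{c_n}(x)+\frac1\pi\big(\tr\arg(\bI-\bar\zeta\bOm)\big)^\circ+o_\Pb(k/\sqrt n).
\]
The function $\arg(1-\bar\zeta w)-w\Im\zeta$ has derivative $O(\beta^2w)$, and $\Im\zeta\sim\pi k/(2n\omega_1)$. Put $\Phi=\tr\bOm=\sum_i1/Q_i$. By \eqref{poin} and \eqref{depF},
\begin{equation}\label{depN}
N(x)-k=\frac k{2\sqrt n}\Big(\frac{\Phi^\circ}{\omega_1\sqrt n}-y+o_\Pb(1)\Big).
\end{equation}

It remains to prove a CLT for $\Phi$. By \eqref{poin}, $\Var\Phi\le Cn$. The function $1/Q$ is even, so its Hermite expansion makes $\Cov(1/Q_i,1/Q_j)$ a series in $\Xi_{ij}^2$ with nonnegative coefficients; a similar positivity is used in \cite{LW1}. Hence $\Var\Phi\ge n\Var(1/Q)$, and $s_n\asymp1$.

The second-order Poincar\'e inequality \cite{Cha,NPR} bounds the Wasserstein distance between $\Phi^\circ/\sqrt{\Var\Phi}$ and $\N(0,1)$ by
\[
\frac{C}{\Var\Phi}\,\big(\E\|\nabla^2\Phi\|^4\big)^{1/4}\big(\E\|\nabla\Phi\|^4\big)^{1/4},
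\]
where the derivatives are taken in the underlying standard normal variables. Here $\|\nabla\Phi\|^2\le C\sum_iQ_i^{-3}$ and $\|\nabla^2\Phi\|\le C\max_iQ_i^{-2}$, so the distance is $O(n^{-1/4})$. The theorem follows from \eqref{depN}, \eqref{EM} and Lemma \ref{Lrep}. \qed

\end{document}
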